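# Thompson Sampling for Graphical Bandits When the Hidden Graphs Depend on the Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graphical bandits in which the feedback graph is never revealed and may be correlated with the rewards of the same round, as it is in online pricing. We determine the optimal regret, within logarithmic factors, for every family of graphs that is closed under deleting and duplicating actions. With $K$ actions and horizon $T\ge K$, there are exactly four cases. Disjoint unions of at most $\beta\le K$ cliques give $\sqrt{\beta T}$. Total orders give $\min\{K^{1/4}\sqrt T,T^{2/3}\}$. Total orders together with complete graphs give $\min\{\sqrt{KT},T^{2/3}\}$. Every other family gives the bandit rate $\sqrt{KT}$. Vanilla Thompson Sampling attains all four rates. More generally, on any family closed under deleting actions, it matches within logarithmic factors every guarantee $CK^aT^\gamma$, with $a\ge0$ and $\gamma\ge1/2$, that any policy can offer.

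## 1 Introduction

In a multi-armed bandit problem, a decision maker repeatedly chooses one of $K$ actions and sees its reward. In a graphical bandit problem, she also sees the rewards of the out-neighbors of that action in a feedback graph. Liu, Zheng and Shroff (2018) consider graphs that change over time and are never disclosed. They prove that vanilla Thompson Sampling (TS-N) has Bayesian regret $\tilde O(\sqrt{\beta_0T})$ on undirected graphs with independence number $\beta_0$. A variant with uniform exploration does the same on directed graphs.

One of their motivating examples is online pricing. A sale shows that all lower prices would have been accepted, and a refusal shows that all higher prices would have been refused. This graph is hidden because it encodes the buyer's value, which also determines the rewards. Their analysis, however, is for deterministic graphs, and the difference matters. The pricing graph has $\beta_0\le2$, yet pricing has regret $\Omega(T^{2/3})$ (Kleinberg and Leighton, 2003).

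This leads to the question of this paper. *Which kinds of latent graphs remain useful when they may depend on the rewards, and does Thompson Sampling make full use of them?* Table 1 summarizes the answer.

**Table 1:** Optimal regret within logarithmic factors, for families closed under deleting and duplicating actions.

| Latent graphs | Rate $\rho(K,T)$ | Earlier results |
|---|---|---|
| Disjoint unions of at most $\beta$ cliques | $\min\{\sqrt{\min\{\beta,K\}T},\ T\}$ | essentially known |
| Total orders | $\min\{K^{1/4}\sqrt T,\ T^{2/3}\}$ | only the generic bounds $\sqrt T$ and $\sqrt{KT}$ |
| Total orders and complete graphs | $\min\{\sqrt{KT},\ T^{2/3}\}$ | only the generic bounds |
| Every other family | $\min\{\sqrt{KT},\ T\}$ | one construction, with $\beta_0\le9$ and $T\ge K^2$ |

Our contributions are as follows.

- We show that TS-N competes with the best policy on every family closed under deleting actions (Theorem 1). The proof does not compute the optimal regret. It turns any posterior on which TS-N learns slowly into a lower bound for all policies.
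- We prove the classification in Table 1 (Theorem 2). In particular, side observations can be worthless when the graphs are tournaments, and when they are undirected and covered by two cliques (Corollary 4).
- We show that TS-N has regret at most $3(\log K)^{1/3}T^{2/3}$ in online pricing, under every prior (Proposition 6). We also show that, without closure under duplication, every exponent of $T$ between $2/3$ and $1$ occurs (Proposition 7).

### 1.1 Related Work

Feedback graphs are due to Mannor and Shamir (2011). Alon et al. (2015) classify the regret of a single known graph. Bubeck and Sellke (2020) show that Thompson Sampling needs no added exploration on directed graphs. Esposito et al. (2022) study hidden random graphs that are independent of the rewards.

The closest work is by Cohen, Hazan and Koren (2016), who introduced learning without the graphs. They obtain $\tilde O(\sqrt{\beta_0T})$ regret for stochastic rewards that are independent of the graphs. They also prove an $\Omega(\sqrt{KT})$ lower bound, for $\beta_0\le9$ and $T\ge K^2$, by correlating the arcs into the best action with its reward. Our lower bounds build on that idea. Their construction chooses the arcs freely, whereas ours must stay inside a prescribed family.

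The first row of Table 1 is essentially the problem of bandits with expert advice (Auer et al., 2002), under the restricted feedback of Cesa-Bianchi et al. (2024). What is new about that row is that no other family in the classification has regret $\tilde O(\sqrt T)$.

Our upper bounds use the information-theoretic method of Russo and Van Roy (2016). Its relation to loss estimators is developed by Lattimore and György (2021). Lattimore (2022) and Foster et al. (2022) relate the regret of general games to information ratios and similar quantities. Those quantities optimize over the sampling distribution, so they give no guarantee for Thompson Sampling, which can have linear regret in partial monitoring (Lattimore and Szepesvári, 2019).

## 2 Problem Formulation

### 2.1 Graph Feedback Model

All graphs are finite and directed, with a loop at every vertex. We write $N_G(u)=\{v:u\to v\}$ and $d_G(u)=|N_G(u)|$. A graph is undirected if all its arcs go both ways.

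**Definition 1 (Hereditary family).** A family $\mathcal G$ of graphs is *hereditary* if it is closed under isomorphism and under taking induced subgraphs. We always assume that it contains a graph with two vertices.

**Definition 2 (Splittable family).** Two vertices are *twins* if every other vertex has the same arcs to and from both. A hereditary family is *splittable* if, for every member and each of its vertices, a twin of that vertex can be added without leaving the family. It suffices that this holds for one choice of the arcs between the twins.

The graphs that satisfy a given upper bound on the independence number, the clique cover number or the maximum acyclic subgraph number form a splittable family. So do the undirected graphs that satisfy such a bound, the transitive graphs, and the tournaments.

A *chain* is the graph of a total order, in which each vertex observes itself and all vertices below it. Let $\mathcal L$ be the family of chains. For finite $\beta$, let $\mathcal C_\beta$ be the family of disjoint unions of at most $\beta$ cliques. Thus $\mathcal C_1$ consists of the complete graphs.

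### 2.2 Stochastic Bandit Model

An *outcome* on a set of actions is a pair $X=(G,Y)$. Here $G\in\mathcal G$ is a graph on the actions, and $Y$ assigns each action a reward in $[0,1]$. The *view* of action $u$ is the set $N_G(u)$ together with the rewards $(Y_v)_{v\in N_G(u)}$. If $X$ has law $P$, then $P^u$ denotes the law of the view of $u$.

There are $K\ge2$ actions. A law $p^*$ on outcomes is drawn from a known prior, and $X_1,X_2,\dots$ are i.i.d. given $p^*$. Within a round, the graph and the rewards may have any dependence. At time $t$, the decision maker chooses $A_t$ using the history $\mathcal F_t$, and then sees the view of $A_t$ in $X_t$.

Let $A^*$ be an action with the largest mean under $p^*$. The Bayesian regret of a policy $\pi$ is
$$\mathbb E[R(T,\pi)]=\mathbb E\sum_{t=1}^T(Y_{t,A^*}-Y_{t,A_t}).$$
The optimal regret of the family is $R^*(K,T)=\sup_{\text{prior}}\inf_\pi\mathbb E[R(T,\pi)]$.

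### 2.3 Thompson Sampling

TS-N samples $A_t$ from $\alpha_t=\mathbb P(A^*=\cdot\mid\mathcal F_t)$. This is the exact posterior, so it accounts for which actions were observed as well as for their rewards. Let $R^{TS}(K,T)$ be the supremum of its regret over priors. We write $H\le\log K$ for the entropy of $\alpha_1$, and $\ell=\lceil\log_2(KT)\rceil$.

Let $D$ be the Kullback–Leibler divergence, and let $h(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Definition 3 (Configuration).** A *configuration* on a set $B$ of actions consists of a distribution $\alpha$ on $B$ and arbitrary laws $Q$ and $(P_v)_{v\in B}$ of outcomes on $B$. It is *uniform* if $\alpha$ is uniform. Its *gap* and *signal* are
$$\Delta=\sum_v\alpha(v)\big(\mathbb E_{P_v}Y_v-\mathbb E_QY_v\big),\qquad J=\sum_{u,v}\alpha(u)\alpha(v)\,h(P_v^u,Q^u).$$

At time $t$, TS-N defines a configuration with $\alpha=\alpha_t$. Here $Q$ is the law of $X_t$ given $\mathcal F_t$, and $P_v$ is its law given also $A^*=v$. We set $P_v=Q$ if $\alpha_t(v)=0$. Denote the gap and signal by $\Delta_t$ and $J_t$. The following lemma is the argument of Russo and Van Roy in this notation.

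**Lemma 1.** *If $\Delta_t\le b+\sqrt{\kappa J_t}$ almost surely for every $t$, then the regret of TS-N is at most $bT+\sqrt{\kappa TH}$.*

Proofs are given in the appendices.

## 3 Thompson Sampling on Hereditary Families

In this section, $\mathcal G$ is any hereditary family. We first show that only uniform configurations need to be considered.

**Proposition 1.** *Let $b,\kappa\ge0$. Suppose that $\Delta\le b+\sqrt{\kappa J}$ for every uniform configuration on at most $K$ actions. Then the regret of TS-N is at most $1+2bT+2\sqrt{\kappa\ell TH}$.*

Next, a uniform configuration with a large gap and a small signal is hard for every policy. After a random relabeling, no action is more informative than another, so deliberate exploration has nothing to aim at.

**Proposition 2.** *For a uniform configuration on $k$ actions and an integer $n\ge1$ with $nJ\le1/8$,*
$$\Delta\le\frac{8R^*(k,n)}{n}+\sqrt{2J}.$$

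Combining the two propositions gives our first main result.

**Theorem 1.** *Let $\kappa^*=\max_{k\le K,\,n\le T}R^*(k,n)^2/n$. Under every prior, the regret of TS-N satisfies*
$$\mathbb E[R(T,\pi)]\le\sqrt{\kappa^*T}\,\big(18+70\sqrt{\ell H}\big).$$

This has the form of the directed bound of Liu, Zheng and Shroff, with $\kappa^*$ in place of the independence number. The benchmark $\sqrt{\kappa^*T}$ can exceed $R^*(K,T)$, since it takes a maximum over smaller problems. It loses nothing against bounds of the usual shape.

**Corollary 1.** *Let $a\ge0$ and $\gamma\ge1/2$. If $R^*(k,n)\le Ck^an^\gamma$ for all $k\le K$ and $n\le T$, then*
$$R^{TS}(K,T)=O\big(CK^aT^\gamma\sqrt{\log K\log(KT)}\big).$$

## 4 Classification of Splittable Families

### 4.1 Upper Bounds

Importance weighting needs the in-neighbors of an observed action, and these are hidden. We use weights that each observer can compute from its own view.

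**Proposition 3.** *Fix a configuration. For each graph $G$ that can occur, let $M_G(u,v)\ge0$ be weights that vanish unless $u\to v$ and $\alpha(u)>0$. Assume that $M_G(u,v)$ depends on $G$ only through $N_G(u)$. Put $W_G(v)=\sum_uM_G(u,v)$, and suppose that for every such $G$,*
$$\max_vW_G(v)\le1,\qquad\sum_v\alpha(v)(1-W_G(v))\le b,\qquad\sum_{u,v:\,\alpha(u)>0}\frac{\alpha(v)}{\alpha(u)}M_G(u,v)^2\le\nu.$$
*Then $\Delta\le b+2\sqrt{\nu J}$.*

In a chain on $k$ actions, an observer knows its own rank. Let the top $r$ actions share the task of reporting on those below them, and let each of the $r$ make up the missing weight on itself. This gives $b=0$ and $\nu=k/r+r$, which explains the factor $K^{1/4}$.

**Corollary 2.** *The regret of TS-N is at most*

1. *$2\sqrt{KTH}$ on every family;*
2. *$2\sqrt{\beta TH}$ on $\mathcal C_\beta$;*
3. *$1+7K^{1/4}\sqrt{\ell TH}$ on $\mathcal L$;*
4. *$1+10(\ell H)^{1/3}T^{2/3}$ on $\mathcal L\cup\mathcal C_1$, and hence on $\mathcal L$.*

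### 4.2 Lower Bounds

To hide the best action, we let its advantage depend on its position in the graph.

**Proposition 4.** *Let $k\ge2$. Let $(G,f)$ be a random pair with finitely many values, where $G\in\mathcal G$ has vertex set $[k]$ and $f:[k]\to[-1,1]$. Let $U,V$ be uniform vertices, independent of each other and of $(G,f)$. Put*
$$Z=\big(d_G(U),\mathbf 1\{U\to V\},\mathbf 1\{U=V\}\big),\qquad m=\mathbb Ef(V),\qquad\iota=\mathbb E\big[\mathbf 1\{U\to V\}\,\mathbb E[f(V)\mid Z]^2\big].$$
*Then $R^*(k,T)\ge\frac{|m|}{24}\min\{T,\sqrt{T/\iota}\}$.*

**Corollary 3.** *For the first three rows of Table 1, $R^*(K,T)=\Omega(\rho(K,T))$.*

For the last row we need a list of obstructions. A *pattern* describes graphs made of up to three parts. Each part is edgeless ($\mathsf E$), a clique ($\mathsf C$) or a chain ($\mathsf L$). Between two parts there are no arcs ($+$), all arcs in exactly one direction ($\to$), or all arcs in both directions ($\leftrightarrow$). A family *contains* a pattern if it contains the corresponding graph for every choice of part sizes.

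| | Pattern | | Pattern |
|---|---|---|---|
| P1 | $\mathsf E$ | P6 | $\mathsf C\leftarrow\mathsf L$ |
| P2 | $\mathsf C\to\mathsf C$, or $\mathsf C\to\mathsf L$ | P7 | $\mathsf L\leftrightarrow\mathsf L$ |
| P3 | $\mathsf C\leftrightarrow\mathsf C\leftrightarrow\mathsf C$, outer parts nonadjacent | P8 | $\mathsf L\leftrightarrow\mathsf C$ |
| P4 | all chains, together with $\mathsf C+\mathsf C$ or $\mathsf C+\mathsf L$ | P9 | three parts $\mathsf L$ joined by $\to$ in a cycle |
| P5 | $\mathsf L+\mathsf L$ | | |

**Proposition 5.** *If a hereditary family contains one of P1–P9, then $R^*(K,T)=\Omega(\min\{T,\sqrt{KT}\})$, with an absolute constant.*

The list is complete.

**Lemma 2.** *A splittable family that contains none of P1–P9 is $\mathcal L$, or $\mathcal L\cup\mathcal C_1$, or $\mathcal C_\beta$ for some $\beta$.*

Corollaries 2 and 3, Proposition 5 and Lemma 2, with the trivial upper bound $T$, give the classification.

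**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\mathcal G$ be splittable, and let $\rho$ be its rate in Table 1. For all $K\ge2$ and $T\ge1$,*
$$c_1\,\rho(K,T)\le R^*(K,T)\le R^{TS}(K,T)\le c_2\,\rho(K,T)\sqrt{\log K\log(KT)}.$$

**Corollary 4.** *For $T\ge K$, the optimal regret is $\Omega(\sqrt{KT})$ on tournaments, where $\beta_0=1$. The same holds on undirected graphs covered by two cliques.*

The lower bounds in Theorem 2 use Bernoulli rewards that are independent across actions. The difficulty therefore comes from their dependence on the graph. Note also that more arcs can hurt. Every graph of the form $\mathsf C\to\mathsf C$ contains a spanning chain, yet these graphs are harder than chains, because the extra arcs hide the observer's rank.

**Remark 1.** Table 1 also gives the minimax regret against an oblivious adversary who chooses both graphs and rewards, as in Cohen, Hazan and Koren (2016). The lower bounds transfer directly. The proof of Corollary 2 never uses that outcomes are i.i.d. It holds for any prior on outcome sequences, with $A^*$ the best action in hindsight. For binary rewards the game is finite, so the minimax theorem gives a single policy with the same guarantee on every sequence, as in Bubeck et al. (2015). Rewards in $[0,1]$ reduce to binary rewards by randomized rounding.

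## 5 Further Examples

We first return to online pricing. The actions are prices $0<q_1<\dots<q_K\le1$. A buyer with value $\xi$ yields rewards $Y_v=q_v\mathbf 1\{q_v\le\xi\}$. There is an arc $u\to v$ if $q_v\le q_u\le\xi$ or $\xi<q_u\le q_v$.

These graphs have the hard shape P5, so their shape alone is of no use to the seller. She also knows the order of the prices, and Proposition 3 can exploit this.

**Proposition 6.** *In online pricing, the regret of TS-N is at most $3H^{1/3}T^{2/3}$ under every prior.*

The exponent matches the lower bound of Kleinberg and Leighton (2003).

Next we show that splittability cannot be dropped from Theorem 2, and that Theorem 1 covers a continuum of rates. For $0<\theta<1$, let $\mathcal S_\theta$ be the hereditary family of graphs in which every set of $s$ vertices misses at most $(40/\theta)s^{2-\theta}$ arcs, for every $s$.

**Proposition 7.** *On $\mathcal S_\theta$, both $\max_{K\le T}R^*(K,T)$ and $\max_{K\le T}R^{TS}(K,T)$ are $\tilde\Theta(T^{(1+\theta)/(1+2\theta)})$, with constants depending on $\theta$.*

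## 6 Conclusion

When hidden graphs may depend on the rewards, the independence number no longer governs the regret. Among splittable families, only disjoint cliques and total orders, the latter possibly mixed with complete graphs, improve on bandit feedback. Vanilla Thompson Sampling is optimal within logarithmic factors on every splittable family. We have not determined the exact logarithmic factors, and we have not addressed the cost of computing the posterior.

## A Preliminaries and Proof of Lemma 1

We use the standard facts that $h$ is jointly convex, obeys data processing, and satisfies $\mathrm{TV}(P,Q)^2\le h(P,Q)\le D(P\|Q)$. Let $p,q$ be densities of $P,Q$. For bounded $\phi\ge0$, the bound $q-p\le2\sqrt q\,|\sqrt q-\sqrt p|$ and Cauchy–Schwarz give
$$\mathbb E_Q\phi-\mathbb E_P\phi\le2\sqrt{\mathbb E_Q[\phi^2]\,h(P,Q)}.\tag{1}$$
Bounding $D$ by the $\chi^2$-divergence gives
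$$D\Big(Q\,\Big\|\,\frac{P+Q}2\Big)\le\int\frac{(p-q)^2}{2(p+q)}\le h(P,Q).\tag{2}$$

**Proof of Lemma 1.** Given $\mathcal F_t$, the action $A_t$ has law $\alpha_t$ and is independent of $(A^*,X_t)$. Hence the conditional expected regret at time $t$ is $\Delta_t$. The conditional expected decrease in the entropy of $\alpha_t$ is the mutual information
$$\sum_{u,v}\alpha_t(u)\alpha_t(v)D(P_v^u\|Q^u)\ge J_t.$$
Therefore $\mathbb E\sum_tJ_t\le H$. Summing the hypothesis and applying Cauchy–Schwarz proves the lemma. ∎

Our lower bounds end with the following form of the argument of Auer et al. (2002).

**Lemma 3.** *Let $Q,P_1,\dots,P_k$ be laws of outcomes on $k\ge2$ actions. Suppose that under $P_a$, the mean of action $a$ exceeds every other mean by at least $\gamma>0$. If $\frac1k\sum_aD(Q^u\|P_a^u)\le\frac1{8n}$ for every $u$, then $R^*(k,n)\ge\gamma n/4$.*

**Proof.** Take $p^*=P_a$ with $a$ uniform, and fix a policy. Let $\mathbb Q$ and $\mathbb P_a$ be the laws of its $n$-round history under $Q$ and $P_a$. By the chain rule,
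$$\frac1k\sum_aD(\mathbb Q\|\mathbb P_a)=\mathbb E_{\mathbb Q}\sum_{t=1}^n\frac1k\sum_aD(Q^{A_t}\|P_a^{A_t})\le\frac18.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(\mathbb Q,\mathbb P_a)$ is at most $1/4$. Thus the expected fraction of rounds spent on $a$ under $\mathbb P_a$, averaged over $a$, is at most $1/k+1/4\le3/4$. Every other round costs at least $\gamma$. ∎

## B Proof of Proposition 1

Consider the configuration at time $t$, and put $y_v=\mathbb E_{P_v}Y_v-\mathbb E_QY_v$. For $j=1,\dots,\ell$, let
$$B_j=\{v:2^{-j}<\alpha_t(v)\le2^{1-j},\ y_v>0\},\qquad w_j=2^{-j}|B_j|.$$
Then $\sum_jw_j\le1$. Actions outside these sets contribute at most $K2^{-\ell}\le1/T$ to $\Delta_t$.

For each nonempty $B_j$, restrict the graphs and rewards to $B_j$. Since $\mathcal G$ is hereditary, this gives a uniform configuration on $B_j$. Let $\Delta^{(j)}$ and $J^{(j)}$ be its gap and signal. The restricted view of $u\in B_j$ is a function of its original view. By data processing,
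$$J_t\ge\sum_jw_j^2J^{(j)}.\tag{3}$$
Therefore
$$\Delta_t\overset{(a)}\le\frac1T+2\sum_jw_j\Delta^{(j)}\overset{(b)}\le\frac1T+2b+2\sum_jw_j\sqrt{\kappa J^{(j)}}\overset{(c)}\le\frac1T+2b+2\sqrt{\kappa\ell J_t}.$$
Here (a) uses $\alpha_t(v)\le2^{1-j}$ and $y_v>0$ on $B_j$, (b) is the hypothesis, and (c) uses Cauchy–Schwarz and (3). Lemma 1 completes the proof. ∎

## C Proofs of Proposition 2 and Theorem 1

**Proof of Proposition 2.** If $k=1$, the view contains the reward, so $\Delta\le\sqrt J$. Let $k\ge2$. For a permutation $\sigma$, let $\sigma P$ be the law obtained from $P$ by renaming each action $i$ as $\sigma(i)$. Define
$$\tilde Q=\frac1{k!}\sum_\sigma\sigma Q,\qquad\tilde P_v=\frac1{k!}\sum_\sigma\sigma P_{\sigma^{-1}(v)}.$$
The graphs under these laws still belong to $\mathcal G$. By symmetry, $h(\tilde P_v^u,\tilde Q^u)$ takes one value $h_1$ when $u=v$, and one value $h_0$ when $u\ne v$. Joint convexity gives
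$$\frac{h_1+(k-1)h_0}k\le J.\tag{4}$$
In particular, $h_0\le2J$.

Under $\tilde Q$, all actions have the same mean $\mu$. Under $\tilde P_v$, action $v$ has mean $\mu+\Delta$. Any other action $u$ has mean at most $\mu+\sqrt{2J}$, because $Y_u$ is part of its own view.

We may assume that $\Delta>\sqrt{2J}$. Apply Lemma 3 to $\tilde Q$ and the laws $(\tilde P_a+\tilde Q)/2$, with $\gamma=(\Delta-\sqrt{2J})/2$. Its divergence condition holds by (2), (4) and $nJ\le1/8$. We obtain $R^*(k,n)\ge n(\Delta-\sqrt{2J})/8$. ∎

**Proof of Theorem 1.** Giving reward one to a random one of two actions, and zero to the other, shows that $R^*(2,1)\ge1/2$. Hence $\kappa^*\ge1/4$. Consider a uniform configuration on at most $K$ actions.

- If $J\le1/(8T)$, Proposition 2 with $n=T$ gives $\Delta\le8\sqrt{\kappa^*/T}+\sqrt{2J}$.
- If $1/(8T)<J\le1/8$, take $n=\lfloor1/(8J)\rfloor$. Then $1/(16J)\le n\le T$, so $\Delta\le32\sqrt{\kappa^*J}+\sqrt{2J}$.
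- If $J>1/8$, then $\Delta\le1\le\sqrt{32\kappa^*J}$.

Since $\sqrt{2J}\le3\sqrt{\kappa^*J}$, in all cases $\Delta\le8\sqrt{\kappa^*/T}+35\sqrt{\kappa^*J}$. Now apply Proposition 1 and use $1\le2\sqrt{\kappa^*T}$. ∎

## D Proofs of Proposition 3 and Corollary 2

**Proof of Proposition 3.** The variable $\phi_{uv}=M_G(u,v)(1-Y_v)$ is a nonnegative function of the view of $u$. We have
$$\begin{aligned}\Delta&=\sum_v\alpha(v)\big(\mathbb E_Q[1-Y_v]-\mathbb E_{P_v}[1-Y_v]\big)\\&\overset{(a)}\le b+\sum_{u,v}\alpha(v)\big(\mathbb E_Q\phi_{uv}-\mathbb E_{P_v}\phi_{uv}\big)\\&\overset{(b)}\le b+2\sum_{u,v}\alpha(v)\sqrt{\mathbb E_Q[M_G(u,v)^2]\,h(P_v^u,Q^u)}\ \overset{(c)}\le\ b+2\sqrt{\nu J}.\end{aligned}$$
Step (a) uses the first hypothesis under $P_v$ and the first two under $Q$. Step (b) is (1). Step (c) uses Cauchy–Schwarz and the third hypothesis. ∎

**Proof of Corollary 2.** Weights that are not specified are zero.

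*Part 1.* Take $M_G(v,v)=1$ whenever $\alpha(v)>0$. Then $b=0$ and $\nu=K$. Apply Lemma 1.

*Part 2.* Take $M_G(u,v)=\alpha(u)/\alpha(N_G(u))$ for $u\to v$ with $\alpha(u)>0$. Each clique of positive mass has $W_G=1$ and contributes one to the third sum. Thus $b=0$ and $\nu=\beta$. Apply Lemma 1.

For the remaining parts we use Proposition 1, so let $\alpha$ be uniform on $k\le K$ actions. Put $i(u)=k+1-d_G(u)$. In a chain, this is the rank of $u$ from the top.

*Part 3.* Let $r=\lceil\sqrt k\rceil$. Set $M_G(u,v)=1/r$ if $i(u)\le r$ and $v\in N_G(u)\setminus\{u\}$. Set $M_G(v,v)=(1-(i(v)-1)/r)_+$. Then $W_G\equiv1$, and the sum of squared weights is at most $k/r+r\le3\sqrt K$. Apply Proposition 1 with $b=0$ and $\kappa=12\sqrt K$.

*Part 4.* Fix $\delta\in(0,1]$. If $k\le1/\delta$, use the weights of Part 1. Otherwise let $r=\lceil\delta k\rceil\le2\delta k$, and for $v\in N_G(u)$ set
$$M_G(u,v)=\begin{cases}1/k,&i(u)=1,\\(1-1/k)/r,&2\le i(u)\le r+1.\end{cases}$$
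On a complete graph, $W_G\equiv1$ and the sum of squared weights is one. On a chain, $W_G\le1$, with equality outside the top $r$ actions. The sum of squared weights is then at most $1/k+k/r$.

Thus $b=2\delta$ and $\nu=2/\delta$ work in every case. The regret is at most $1+4\delta T+2\sqrt{8\ell TH/\delta}$. Take $\delta=(\ell H/T)^{1/3}$. If this is zero or exceeds one, the claim is trivial. ∎

## E Proofs of Proposition 4 and Corollary 3

**Proof of Proposition 4.** We may assume $m>0$, changing the sign of $f$ if needed. Relabel $(G,f)$ by a uniformly random permutation. This leaves $m$ and $\iota$ unchanged.

Under $Q$, draw $G$ and give all actions independent Bernoulli$(1/2)$ rewards. Under $P_a$, do the same, except that $Y_a$ is Bernoulli$(1/2+\epsilon f(a))$ given $(G,f)$. Here $0<\epsilon\le1/4$. Action $a$ is then best by $\epsilon m$.

The set $N_G(u)$ has the same law under $Q$ and $P_a$. Given $N_G(u)=S$, the observed rewards are independent. Their laws under $Q$ and $P_a$ differ only if $a\in S$. In that case the mean of $Y_a$ is shifted by $\epsilon g(u,a,S)$, where
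$$g(u,a,S)=\mathbb E[f(a)\mid N_G(u)=S].$$
For $a\in S$, permutation invariance shows that $g(u,a,S)$ depends only on $|S|$ and on whether $u=a$. Hence $g(U,V,N_G(U))=\mathbb E[f(V)\mid Z]$ on the event $U\to V$.

For $|x|\le1/4$, we have $D(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+x))=-\frac12\log(1-4x^2)\le4x^2$. Using symmetry in $u$, we obtain
$$\frac1k\sum_aD(Q^u\|P_a^u)\le4\epsilon^2\iota\qquad\text{for every }u.$$
Apply Lemma 3 with $\epsilon=\min\{1/4,(32\iota T)^{-1/2}\}$. ∎

**Proof of Corollary 3.**

*The family $\mathcal C_\beta$.* Let $\beta'=\min\{\beta,K\}$. Take $\beta'$ cliques of nearly equal size, and $f\equiv1$. Then $m=1$ and $\iota=\mathbb P(U\to V)\le2/\beta'$. Apply Proposition 4.

*The family $\mathcal L$.* Let $\delta_0=\max\{K^{-1/2},T^{-1/3}\}$, $r=\lceil\delta_0K\rceil$ and $\delta=r/K\in[\delta_0,2\delta_0]$. Let $f$ be the indicator of the top $r$ vertices of a chain, so that $m=\delta$.

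The event $U=V$ contributes $\delta/K$ to $\iota$. If $U\to V$ and $U\ne V$, the conditional mean vanishes unless $U$ has rank $i<r$. In that case it equals $(r-i)/(K-i)\le\delta$. Hence $\iota\le\delta/K+\delta^3\le2\delta^3$, and
$$R^*(K,T)\ge\tfrac1{24}\min\big\{\delta T,\sqrt{T/(2\delta)}\big\}\ge\tfrac1{48}\min\{T^{2/3},K^{1/4}\sqrt T\}.$$

*The family $\mathcal L\cup\mathcal C_1$.* Let $k=\min\{K,\lceil T^{1/3}\rceil+1\}$. With probability $1/2$, take the complete graph and $f\equiv0$. Otherwise take a chain, with $f$ the indicator of its top vertex. Then $m=1/(2k)$.

The top of a chain is observed only by itself. So only the event $\{U=V,\ d_G(U)=k\}$ contributes to $\iota$. It has probability at most $1/k$, and the conditional mean on it is $1/(k+1)$. Thus $\iota\le k^{-3}$, and
$$R^*(k,T)\ge\tfrac1{48}\min\{T/k,\sqrt{kT}\}=\Omega\big(\min\{T^{2/3},\sqrt{KT}\}\big).$$

To reach $K$ actions, add $K-k$ actions of reward zero, placed at the bottom of the chain or inside the complete graph. The view of an original action carries the same information as before. The view of a new action has a known law that does not depend on the best action. A policy for the enlarged problem can therefore be simulated on $k$ actions with no more regret. Whenever it requests a new action, play any original action and supply a simulated view. ∎

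## F Proof of Proposition 5

Write $k=K$. If $k<8$, apply Proposition 4 with $f\equiv1$ and $\iota\le1$. From now on let $k\ge8$.

A *tilt* is a finite list $\tau$ of pairs $(G_j,f_j)$, where $G_j\in\mathcal G$ has vertex set $[k]$ and $f_j:[k]\to\mathbb R$. Its *norm*, *total* and *trace* are
$$\|\tau\|=\sum_j\|f_j\|_\infty,\qquad s=\sum_j\sum_vf_j(v),\qquad x_d=\sum_j\ \sum_{u:\,d_{G_j}(u)=d}\ \sum_{v\in N_{G_j}(u)\setminus\{u\}}f_j(v),$$
for $1\le d\le k$. Note that $x_1=0$.

Suppose the trace is zero. Choose $j$ with probability $\|f_j\|_\infty/\|\tau\|$, and take $(G,f)=(G_j,f_j/\|f_j\|_\infty)$. Then $m=s/(k\|\tau\|)$, and for every $d$,
$$\mathbb E\big[f(V)\mathbf 1\{U\to V,\ U\ne V,\ d_G(U)=d\}\big]=\frac{x_d}{k^2\|\tau\|}=0.$$
So $\iota\le\mathbb P(U=V)=1/k$. By Proposition 4, it suffices to find a tilt with **zero trace, norm $O(1)$ and $|s|=\Omega(k)$**.

**P1.** Take the edgeless graph with $f\equiv1$.

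**P2.** Give the first part size $a=\lfloor k/2\rfloor$, and let $f$ be its indicator. The only nonzero entry of the trace is $x_k=a(a-1)$. Append the complete graph, which is in $\mathcal G$, with the constant function $-x_k/(k(k-1))$. The new tilt has zero trace, norm at most two, and total $a(k-a)/(k-1)\ge k/4$.

**P3.** Give the outer parts size $a=\lfloor k/3\rfloor$ and the middle part size $b=k-2a$. Let $f=1$ on the outer parts, and $f=-(a-1)/b$ on the middle part. Outer vertices contribute zero to the trace. Its only nonzero entry is $x_k=ab+a+b-1$, and the total is $a+1$. Cancel $x_k$ with the complete graph, as for P2. The norm is at most two, and the total becomes
$$a+1-\frac{x_k}{k-1}=\frac{2a^2}{k-1}=\Omega(k).$$

**P4–P9.** In these cases $\mathcal G$ contains all chains, and a chain can cancel any slowly varying trace. Suppose a tilt satisfies $|x_{d+1}-x_d|\le6$ for all $d<k$. Append a chain. Give its vertex of out-degree $d<k$ the value $x_d-x_{d+1}$, and give its top vertex the value zero. This adds $-x_d$ to the trace at $d$, adds $-x_k$ to the total, and adds at most six to the norm.

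It therefore suffices to find a tilt of bounded norm with
$$|x_{d+1}-x_d|\le6\quad\text{for all }d<k,\qquad|s-x_k|\ge k/4.\tag{5}$$

For P4–P8, list the $k$ graphs whose first part has size $a=1,\dots,k$. On each graph, let $f=1/k$ on the set shown below and $f=0$ elsewhere. For P9, list the graphs for all $n=\binom{k+2}2$ triples of nonnegative part sizes with sum $k$, and let $f\equiv1/n$.

| Pattern | Support of $f$ | Trace $x_d$ | Total $s$ |
|---|---|---|---|
| P4 | first part | $d(d-1)/k$ | $(k+1)/2$ |
| P5 | first part | $(d-1)(k-d+1)/k$ | $(k+1)/2$ |
| P6 | first part | $3d(d-1)/(2k)$ | $(k+1)/2$ |
| P7 | all vertices | $(d-1)(2d-1)/k$ | $k$ |
| P8, corrected as below | all vertices | $d(d-1)/k$ | $(k+1)/2$ |
| P9 | all vertices | $3d(d-1)(k-d+1)/n$ | $k$ |

The entries are obtained as follows.

- **P4.** The clique contributes $a(a-1)/k$ at $d=a$.
- **P5.** The first chain contributes $(d-1)/k$ at each $d\le a$.
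- **P6.** The clique contributes $a(a-1)/k$ at $d=a$. The chain contributes $a/k$ at each $d>a$.
- **P7.** The two chains have out-degrees $k-a+1,\dots,k$ and $a+1,\dots,k$. Over the whole list, out-degree $d$ occurs $d+(d-1)$ times.
- **P8.** The chains contribute $d(d-1)/k$ at $d$. The cliques contribute $(k-1)^2/2$ at $d=k$. Cancel the latter by appending the complete graph with the constant function $-(k-1)/(2k)$. This lowers the total from $k$ to $(k+1)/2$.
- **P9.** A part of size $a$ that points to a part of size $b$ has out-degrees $b+1,\dots,a+b$. Exactly $d(k-d+1)$ triples satisfy $b<d\le a+b$, and there are three parts.

All six tilts have norm at most $3/2$. The increments of their traces are bounded in absolute value by $2,1,3,4,2,6$, respectively. The values of $|s-x_k|$ are at least
$$\frac{k-3}2,\quad\frac{k-1}2,\quad k-2,\quad k-3,\quad\frac{k-3}2,\quad k-6.$$
Since $k\ge8$, (5) holds in every case. ∎

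## G Proof of Lemma 2

We first claim that the vertices of any $G\in\mathcal G$ can be given types in $\{\mathsf E,\mathsf C,\mathsf L\}$ with the following property. Replacing each vertex by a part of its type, of any size, with arcs between parts as in $G$, yields a member of $\mathcal G$.

By repeated splitting, we can replace every vertex by an arbitrarily large set, with arcs between sets as in $G$. Order each set, and color its pairs by their four possible arc relations. For any $n$, if the sets are large enough, Ramsey's theorem gives a monochromatic subset of size $n$ in each. Such a subset is edgeless, a clique or a chain. Some assignment of types occurs for infinitely many $n$, and heredity then gives all part sizes. This proves the claim.

Fix such types for every member of $\mathcal G$. Since P1 is absent, type $\mathsf E$ does not occur.

*Case 1: $\mathcal G$ does not contain all chains.* Then every type is $\mathsf C$. Since P2 is absent, all members are undirected. Since P3 is absent, none has an induced path on three vertices. So all members are disjoint unions of cliques. Since P1 is absent, the number of cliques has a finite maximum $\beta$. Applying the claim to a member with $\beta$ cliques gives $\mathcal G=\mathcal C_\beta$.

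*Case 2: $\mathcal G$ contains all chains.* Since P4 and P5 are absent, any two vertices of a member are adjacent. Since P2 and P6 are absent, a one-way arc joins two vertices of type $\mathsf L$. Since P7 and P8 are absent, a two-way arc joins two vertices of type $\mathsf C$.

Thus all vertices of a member have the same type. The member is either complete or a tournament with all types $\mathsf L$. Such a tournament has no directed triangle, because P9 is absent, so it is a chain. Finally, if some complete graph with at least two vertices belongs to $\mathcal G$, then its types are $\mathsf C$, and all complete graphs belong to $\mathcal G$. Hence $\mathcal G$ is $\mathcal L$ or $\mathcal L\cup\mathcal C_1$. ∎

## H Proofs of Propositions 6 and 7

**Proof of Proposition 6.** Fix $\delta>0$ and let $\alpha=\alpha_t$. For $u\to v$, let $z$ be the $\alpha$-mass of the prices between $q_u$ and $q_v$, inclusive. Set
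$$M_G(u,v)=\frac{\min\{z,\delta\}-\min\{z-\alpha(u),\delta\}}\delta.$$
The in-neighbors of $v$ form an interval of prices with endpoint $q_v$. Let $z_v$ be its mass. The sum over $u$ telescopes to $W_G(v)=\min\{z_v/\delta,1\}$.

Along each of the two chains, the $z_v$ are the partial sums of $\alpha$ from the top. So each chain contributes at most $\int_0^\delta(1-z/\delta)\,dz=\delta/2$ to $\sum_v\alpha(v)(1-W_G(v))$. Also $M_G(u,v)\le\alpha(u)/\delta$, so the third sum in Proposition 3 is at most $\sum_v\alpha(v)W_G(v)/\delta\le1/\delta$.

By Proposition 3 and Lemma 1, the regret is at most $\delta T+2\sqrt{TH/\delta}$. Take $\delta=(H/T)^{1/3}$. The case $H=0$ is trivial. ∎

**Proof of Proposition 7.** Let $\Lambda=40/\theta$ and $k_0=T^{1/(1+2\theta)}$. Then
$$Tk_0^{-\theta}=\sqrt{k_0T}=T^{(1+\theta)/(1+2\theta)}.$$

*Upper bound.* Consider a uniform configuration on $k$ actions. If $k\le k_0$, put weight one on each loop. Otherwise put weight $1/k$ on each arc, including the loops. In the second case, $\sum_v\alpha(v)(1-W_G(v))$ is the number of missing arcs divided by $k^2$. In both cases Proposition 3 holds with $b=\Lambda k_0^{-\theta}$ and $\nu=k_0$. Apply Proposition 1.

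*Lower bound.* For large $T$, choose an even $k\in[k_0/2,k_0]$ with $k\ge4$. Fix a set $B$ of $k/2$ vertices, and let $r=\lceil k^{1-\theta}/4\rceil\le k/2-1$. Start from the complete graph. Independently for each $u$, delete the arcs from $u$ to a uniformly random $r$-subset of $B\setminus\{u\}$.

Any $j$ given arcs are all deleted with probability at most $(4r/k)^j\le(4k^{-\theta})^j$. Take $j=\lceil\Lambda s^{2-\theta}\rceil\ge\Lambda s$. The probability that some set of $s$ vertices misses at least $j$ arcs is at most
$$\binom ks\Big(\frac{4es^2k^{-\theta}}j\Big)^j\le\Big(\frac{ek}s\Big)^s\big(e^{-1}(s/k)^\theta\big)^{\Lambda s}\le e^{-39s}.$$
The sum over $s\ge1$ is less than one, so some realization $G$ lies in $\mathcal S_\theta$.

All out-degrees of $G$ equal $k-r$. Let $f=1$ on $B$, and $f=-1+2r/(k-1)$ elsewhere. Then $f(v)$ sums to zero over the arcs $u\to v$ with $u\ne v$. In Proposition 4 we therefore have $m=r/(k-1)\ge k^{-\theta}/4$ and $\iota=m^2/k$. Hence
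$$R^*(k,T)\ge\tfrac1{24}\min\{mT,\sqrt{kT}\}=\Omega\big(T^{(1+\theta)/(1+2\theta)}\big).\qquad∎$$
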